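# Cubic regularization with smoothing steps: approximate equilibria of strongly quasiconvex energies in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider coercive integral functionals with a smooth, strongly quasiconvex integrand of controlled $p$-growth, $p\ge2$, under Dirichlet conditions on a Lipschitz polyhedron. We show that a point which is $\varepsilon$-stationary of first and second order for the *continuous* problem can be computed with polynomially many, in $1/\varepsilon$, real arithmetic operations and evaluations of the integrand and its derivatives. The degree of the polynomial depends on the structural constants and the domain. No smallness of the data, regularity of solutions, or global minimization is needed.

The method is cubic regularization on a finite element space with one additional step: the iterate is replaced by a local average of itself whenever this lowers the energy sufficiently. The outputs have strongly convergent subsequences, whose limits are weak solutions with non-negative second variation. A polyconvex example shows that, without the additional step, both the residual bound and the compactness can fail.

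**AMS MSC 2020**: 49M37, 49J45, 65N30, 65Y20, 74B20

**Keywords**: optimization in function space, cubic regularization, quasiconvexity, complexity

## 1 Introduction

Convergence theory for non-convex optimization usually shows that derivatives become small along the iterates. In function space this leaves two questions open. A bounded sequence with small derivatives need not accumulate at a solution. Moreover, an implementation sees only a finite dimensional subspace, and it is not clear how large this subspace has to be. Both are questions of compactness.

Cubic regularization goes back to Griewank [11]. Its iteration complexity was analysed in [16, 4], and in Banach spaces in [10]. Weiser, Deuflhard, and Erdmann [19] developed it for nonlinear elasticity. Our starting point is the function space framework of Schiela [17]. There the negative part of the Hessian is controlled by a second, possibly weaker norm through an inequality of Gårding type, and this structure is related to the compactness needed for existence of minimizers. The model case is a semi-linear problem, whose non-convexity sits in a term of lower order.

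In elasticity the non-convexity sits in the leading term. The energy has the form

$$
f(u)=\int_\Omega W(x,\nabla u)+a(x,u)\,dx, \tag{1}
$$

where $W(x,\cdot)$ is polyconvex [1], or more generally quasiconvex. The classical Gårding inequality would now require continuous coefficients $D^2W(x,\nabla u)$, which the iterates do not provide. Stationarity does not give compactness either. Müller and Šverák [15, Thm. 4.1] found a smooth, strongly quasiconvex integrand for which every smooth map with small gradient on a disc is a uniform limit of weak solutions.

The available numerical results avoid this difficulty in different ways. Algebraic error or cost bounds are known for convex or strongly monotone problems [13, 14], for certain non-monotone semi-linear problems [18], and for polyconvex materials under small loads [3]. Under strong quasiconvexity, *global* discrete minimizers have strongly convergent subsequences [8], but local methods need not find them. One can also alternate descent with mesh refinement. The usual decrease argument then bounds the number of refinements by a power of $1/\varepsilon$, so its bound on the number of unknowns is exponential. To our knowledge, no polynomial bound on the total work has been established for general strongly quasiconvex energies.

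We prove such a bound under the smoothness, growth, coercivity, and strong quasiconvexity assumptions of Section 2.1. Given a quasi-uniform mesh of width $h$, a tolerance $\varepsilon$, and a starting point in a fixed ball of $W_0^{1,p}$, our algorithm returns a finite element function $u$ with

$$
\|f'(u)\|_{W^{-1,p'}}\le C(\varepsilon+h^\sigma),\qquad
f''(u)(\varphi,\varphi)\ge-C(\varepsilon+h^\sigma)\|\nabla\varphi\|_{L^{2p}}^2
\quad\forall\varphi\in W_0^{1,2p}.
$$

The work is polynomial in $1/h$ and $1/\varepsilon$. The exponent $\sigma>0$ depends only on the structural constants and the domain. As $h,\varepsilon\to0$, the outputs are precompact in $W^{1,p}_0$.

The new ingredient is a smoothing step. We compare the iterate with $O(1+\log(1/h))$ local averages of itself, one for each dyadic radius $r\geq\sqrt h$. The central estimate, Theorem 4.3, gives an alternative. Either averaging at radius $r$ lowers the energy, or the oscillation of the gradient drops by a fixed factor across the scales near $r$, up to a small error. Every iterate that passes the comparisons therefore has a gradient with an algebraic modulus of continuity in $L^p$, up to the tolerances. This also restores an approximate Gårding inequality (Lemma 4.6).

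The proof uses ideas from regularity theory, namely the cut-off comparison of Evans [7] and the hole-filling argument of Widman [20]. The closest analytic results are due to Kristensen and Mingione [12] and to De Filippis, Kristensen, Mingione, and Strong [6]. They show that singular sets of quasiconvex minimizers have less than full dimension, in [6] without a Lipschitz assumption. We claim no novelty for the regularity of minimizers. Our estimate concerns arbitrary maps, and replaces minimality by a few comparisons that an algorithm can carry out. The smoothing step plays a role similar to coarsening in adaptive wavelet methods [5].

Section 2 contains the assumptions and an example in which non-degenerate discrete local minimizers have residuals bounded away from zero as $h\to0$. Section 3 describes the algorithm and bounds its cost. Section 4 contains the convergence theory.

The result is theoretical. The exponent $\sigma$ given by the proof may be very small, operations are counted in exact real arithmetic, and the limits need not be global minimizers. The growth assumption excludes energies that blow up as the Jacobian determinant tends to zero.

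## 2 Functional analytic framework

Let $n\ge2$, $N\ge1$, $p\ge2$, and $p'=p/(p-1)$. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polyhedron. On $X=W_0^{1,p}(\Omega;\mathbb R^N)$ we use the norms

$$
\|v\|:=\|\nabla v\|_p,\qquad \|v\|_H:=\|\nabla v\|_2\le C\|v\|.
$$

Elements of $X$ are extended by zero, and $\|\cdot\|_q$ is the norm of $L^q(\mathbb R^n)$. We write $v^y(x):=v(x+y)$ for translates and $\operatorname{avg}$ for mean values. A number is called *dyadic* if it is an integer power of $2$.

### 2.1 Assumptions and discretization

Set $\Phi(F):=|F|^2+|F|^p$. The following assumptions, with constants $\nu,\Lambda>0$, hold throughout.

(i) The functions $W:\mathbb R^n\times\mathbb R^{N\times n}\to\mathbb R$ and $a:\mathbb R^n\times\mathbb R^N\to\mathbb R$ are of class $C^3$. For $G\in\{W,a\}$, with $D$ the derivative in the second argument,

$$
\begin{aligned}
|D^kG(x,Z)|+|\partial_xD^kG(x,Z)|&\le\Lambda(1+|Z|)^{p-k},\qquad k=0,1,2,\\
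|D^3G(x,Z)|&\le\Lambda(1+|Z|)^{p-2}.
\end{aligned} \tag{2}
$$

(ii) The integrand is coercive:

$$
W(x,F)+a(x,z)\ge\nu|F|^p-\Lambda(1+|z|). \tag{3}
$$

(iii) $W$ is strongly quasiconvex. That is, for every $x$ the function $G=W(x,\cdot)-\nu\Phi$ satisfies

$$
\int_{\mathbb R^n}G(F+\nabla\varphi)-G(F)\,dy\ge0
\qquad\forall F\in\mathbb R^{N\times n},\ \varphi\in C_c^\infty(\mathbb R^n;\mathbb R^N). \tag{4}
$$

By (2), inequality (4) extends to compactly supported $\varphi\in W^{1,p}$. The functional (1) is continuously differentiable on $X$. We denote its second variation by

$$
f''(u)(\varphi,\varphi)=\int_\Omega D^2W(x,\nabla u)(\nabla\varphi,\nabla\varphi)+D^2a(x,u)(\varphi,\varphi)\,dx.
$$

The forms $f'(u)$ and $f''(u)$ are bounded on $X$, uniformly for $u$ in bounded sets.

Since $\Omega$ is Lipschitz, for $z\in\partial\Omega$ and $0<t\le\rho\le8n$ we have

$$
|B(z,\rho)\setminus\Omega|\ge c\rho^n,\qquad
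|\{x\in B(z,\rho):\operatorname{dist}(x,\partial\Omega)<t\}|\le Ct\rho^{n-1}. \tag{5}
$$

In particular, the $t$-neighbourhood of $\partial\Omega$ has measure at most $Ct$.

A *mesh of width* $h\le1$ is a conforming triangulation of $\Omega$ by simplices $K$ of diameter at most $h$, each containing a ball of radius $\gamma h$. Here $\gamma>0$ is fixed. Let $X_h\subset X$ be the space of continuous piecewise affine functions. With $x_K$ the barycentre of $K$, the algorithm works with

$$
f_h(u):=\sum_K|K|\big(W(x_K,\nabla u|_K)+a(x_K,u(x_K))\big). \tag{6}
$$

We call $n,N,p,\nu,\Lambda,\Omega$ the *data*. Constants $c,C>0$ depend only on the data. Where a mesh or a bound $B$ occurs in a statement, they may also depend on $\gamma$ and $B$. The symbol $\simeq$ denotes two-sided bounds with such constants.

**Lemma 2.1.** *For $u,v\in X_h$ with $\|u\|\le B$,*

$$
\begin{gathered}
|f_h(u)-f(u)|\le Ch,\qquad |(f_h'(u)-f'(u))v|\le Ch\|v\|,\\
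|(f_h''(u)-f''(u))(v,v)|\le Ch\|\nabla v\|_{2p}^2.
\end{gathered}
$$

*Proof.* On $K$ we have $|x-x_K|\le h$ and $|u-u(x_K)|\le h|\nabla u|$, and likewise for $v$. Barycentric values are means over $K$, so passing to them does not increase any $L^q$-norm. Replace $x,u,v$ by their barycentric values one at a time, and apply (2) and Hölder's inequality. In the last estimate the exponents $p/(p-2),p,2p,2p$ suffice. □

### 2.2 Examples

#### 2.2.1 Polyconvex stored energies

For $n=N=3$ consider

$$
W_0(F)=c_1|F|^2+c_2|F|^6+c_3|\operatorname{cof}F|^2+c_4(\det F-c_5)^2,\qquad c_i>0.
$$

Let the boundary deformation $g$ and the load $\ell$ be smooth and compactly supported in $\mathbb R^3$, of arbitrary size. Then $W(x,F)=W_0(\nabla g(x)+F)$ and $a(x,z)=-\ell(x)\cdot z$ satisfy (i)–(iii) with $p=6$. Indeed, the sum of the first two terms remains convex after subtracting $\nu\Phi(F)$ for small $\nu$, and the other two terms are polyconvex.

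#### 2.2.2 Spurious discrete minimizers

Discrete optimality conditions alone do not control the continuous residual, even when they include a uniformly positive Hessian.

**Proposition 2.2.** *Let $n=N=2$, $p=4$, and $a=0$. There are a square $\Omega$, a smooth polyconvex $W=W(F)$ satisfying* (i)–(iii)*, meshes of widths $h\to0$, and functions $u_h\in X_h$, bounded in $X$, such that*

$$
f_h'(u_h)=0,\qquad f_h''(u_h)(v,v)\ge\|v\|_H^2\quad\forall v\in X_h,
\qquad \|f'(u_h)\|_{X^*}\ge c>0.
$$

*No subsequence of $u_h$ converges in $X$.*

*Proof.* **Step 1: one cell.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\Omega$ be the square with corners $\pm1,\pm i$. Triangulate it by

$$
(1,i,\tfrac12),\qquad(\tfrac12,i,\tfrac i2),\qquad(0,\tfrac12,\tfrac i2)
$$

and the rotations of these triangles through multiples of $\pi/2$. For $z=z_1+iz_2$, let $y_z$ be the piecewise affine map that fixes $0$ and the corners and sends $i^k/2$ to $i^kz$. The images of the three triangles have signed areas

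$$
\tfrac12(1-z_1-z_2),\qquad\tfrac12(z_1+z_2-|z|^2),\qquad\tfrac12|z|^2.
$$

Hence $\det\nabla y_z\equiv1$ exactly when $z=1/2$ or $z=i/2$. Put

$$
W_0(F)=\delta\Phi(F)+(\det(I+F)-1)^2.
$$

For small $\delta>0$, the minimum of $\int_\Omega W_0(\nabla y_z-I)$ over $|z-i/2|\le1/4$ is attained at an interior point $z_*$. The function $u=y_{z_*}-\mathrm{id}$ is non-zero and vanishes on $\partial\Omega$.

Call the derivative of the energy with respect to a nodal value the *force* at that node. We have $W_0(OFO^T)=W_0(F)$ for orthogonal $O$. By rotational symmetry, the force at $0$ vanishes, and the forces at the nodes $i^k/2$ are rotations of each other. They vanish by the choice of $z_*$.

**Step 2: many cells.** Extend the mesh and $u$ to the plane by repeated reflection in the sides of the cells. For a reflection $\varrho$ with linear part $O$, we set $u(\varrho x)=Ou(x)$. The only nodes on cell boundaries are corners. The force at a corner is invariant under two perpendicular reflections, so it vanishes.

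For odd $k$, the function $u_h(x)=u(kx)/k$ is therefore a discrete critical point on a mesh of $\Omega$ of width $h\simeq1/k$. Its gradient takes values in a finite set $\{F_1,\dots,F_J\}$ independent of $k$.

**Step 3: positive curvature.** Choose $\lambda>0$ with $D^2W_0(F_j)+\lambda I\ge I$ for all $j$. Choose $t_0>0$ such that the balls $B(F_j,t_0)$ are disjoint. There is a smooth function $\zeta\geq0$ on $[0,\infty)$ with

$$
\zeta'(t)=\lambda t\ \text{ near }0,\qquad\zeta'\ge0,\qquad\zeta''\ge-\delta,\qquad\zeta'=0\ \text{ on }[t_0,\infty).
$$

It suffices to let $\zeta'$ rise to a very small height and then decrease slowly. The function $\psi(F)=\sum_j\zeta(|F-F_j|)$ satisfies $D\psi(F_j)=0$, $D^2\psi(F_j)=\lambda I$, and $D^2\psi\ge-\delta I$.

Set $W=W_0+\psi$. Since $D^2\Phi\ge2I$, the function $W-\frac\delta2\Phi$ is polyconvex, and (i)–(iii) hold. The $u_h$ remain discrete critical points, and $D^2W(F_j)\ge I$ gives the Hessian bound.

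**Step 4: the residual.** Across some interior edge of the original cell, with normal $\xi$, the gradient of $u$ jumps by $F^+-F^-=\alpha\otimes\xi\ne0$. Strict rank-one convexity gives

$$
(DW(F^+)-DW(F^-))\xi\cdot\alpha>0.
$$

So there is $\varphi\in C_c^\infty(\Omega;\mathbb R^2)$ with $\int_\Omega DW(\nabla u)\cdot\nabla\varphi>0$. Reflect and rescale $\varphi$ in the same way as $u$. Then $\|\varphi_h\|$ and $f'(u_h)\varphi_h$ are positive and independent of $k$. Finally, $u_h\to0$ uniformly while $\|u_h\|$ is a positive constant. □

## 3 Algorithmic framework

We add trial points that remove oscillations such as those in Proposition 2.2. They are close to the iterate in $L^p$, but may be far from it in $X$.

### 3.1 Smoothing steps

For $r>0$ define

$$
Q_r:=(-\tfrac r2,\tfrac r2)^n,\qquad
A_rv:=\operatorname*{avg}_{y\in Q_r}v^y,\qquad
\Sigma(r):=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<nr\}.
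$$

The cut-off function

$$
\chi_r(x):=\min\Big\{1,\max\Big\{0,\frac{\operatorname{dist}(x,\mathbb R^n\setminus\Omega)}{nr}-1\Big\}\Big\}
$$

vanishes on $\Sigma(r)$ and equals $1$ on $\Omega\setminus\Sigma(2r)$. Our smoothing operator is

$$
S_rv:=A_r(\chi_rv).
$$

It maps $X$ into $X$. For $h\le r$, the function $A_hS_rv$ vanishes on $\partial\Omega$, and we denote its nodal interpolant by $S_r^hv\in X_h$.

**Lemma 3.1.** *Let $q\in\{p,2p\}$, $v\in W_0^{1,q}(\Omega;\mathbb R^N)$, $0<r\le1$, and $M\ge1$. Then*

$$
r^{-q}\int_{\Sigma(4r)}|v|^q
\le C\int_{\Sigma(8r)\setminus\Sigma(r/M)}|\nabla v|^q
+CM^{-q/n}\int_{\Sigma(r/M)}|\nabla v|^q. \tag{7}
$$

*Proof.* Take the balls $B_j$ of radius $8nr$ centred at a maximal $4nr$-separated subset of $\partial\Omega$. They cover $\Sigma(4r)$, have bounded overlap, and satisfy $B_j\cap\Omega\subset\Sigma(8r)$.

By (5), $v$ vanishes on a fixed fraction of each ball. The Sobolev–Poincaré inequality with $t=nq/(n+q)\in[1,n)$ gives

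$$
\|v\|_{L^q(B_j)}\le C\|\nabla v\|_{L^t(B_j)}.
$$

Apply $\|\nabla v\|_{L^t(U)}\le|U|^{1/n}\|\nabla v\|_{L^q(U)}$ to $U=B_j\cap\Sigma(r/M)$, which has measure at most $Cr^n/M$, and to the rest of $B_j$. Taking $q$-th powers and summing proves (7). □

**Lemma 3.2.** *For $q,v,r$ as above and $h\le r$,*

$$
\|\nabla(\chi_rv)\|_q+\|\nabla S_rv\|_q+r\|\nabla^2S_rv\|_q+r^{-1}\|v-S_rv\|_q\le C\|\nabla v\|_q, \tag{8}
$$

$$
\|\nabla(S_rv-S_r^hv)\|_q\le C\frac hr\|\nabla v\|_q. \tag{9}
$$

*Proof.* Lemma 3.1 with $M=1$ bounds $\|\nabla(\chi_rv)\|_q$ and $r^{-1}\|v-\chi_rv\|_q$. The operator $A_r$ is a contraction in $L^q$, commutes with derivatives, and satisfies $\|w-A_rw\|_q\le Cr\|\nabla w\|_q$.

Moreover, $r\,\partial_iA_rw(x)$ is the difference of the means of $w$ over two opposite faces of $x+Q_r$. For measurable $U$, Minkowski's inequality therefore gives

$$
\|\partial_iA_rw\|_{L^q(U)}\le\frac2r\|w\|_{L^q(U+\overline Q_r)}. \tag{10}
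$$

Taking $w=\nabla(\chi_rv)$ completes the proof of (8).

The map sending $w$ to the nodal interpolant of $A_hw$ is local, is $L^q$-stable, and reproduces affine functions. By the Bramble–Hilbert lemma [2], the gradient of its error is bounded in $L^q(\Omega)$ by $Ch\|\nabla^2w\|_q$. This gives (9). □

The algorithm need not compute $S_r^hu$ exactly. We denote by $\tilde u_r\in X_h$ any function whose nodal values differ from those of $S_r^hu$ by at most $h^2$. For $\|u\|\le B$ this implies

$$
\|\tilde u_r-S_ru\|\le Ch/r. \tag{11}
$$

### 3.2 The algorithm

We use the cubic model

$$
m_u^\omega(v):=f_h'(u)v+\frac12f_h''(u)(v,v)+\frac\omega6\|v\|_H^3,
$$

and the two stationarity tests

$$
|f_h'(u)v|\le\varepsilon\|v\|_H\qquad\forall v\in X_h, \tag{12}
$$

$$
f_h''(u)(v,v)\ge-\varepsilon\|v\|_H^2\qquad\forall v\in X_h. \tag{13}
$$

**Algorithm 3.3.**

*Input:* a mesh of width $h$, a tolerance $\varepsilon\in(0,1]$, and $u_0\in X_h$.

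Set $u\leftarrow u_0$ and repeat the following steps.

1. *Smoothing.* Compute $\tilde u_r$ for all dyadic $r\in[\sqrt h,1]$. If one of them satisfies
$$
f_h(\tilde u_r)\le f_h(u)-\varepsilon^2, \tag{14}
$$
set $u\leftarrow\tilde u_r$ and start the next iteration.

2. *Termination.* If (12) and (13) hold, return $u$. Otherwise choose $d\in X_h$ that violates one of them, with $\|d\|_H=1$ and $f_h'(u)d\le0$.

3. *Cubic step.* For $\omega=1,2,4,\dots$ compute $\delta u\in X_h$ with $m_u^\omega(\delta u)\le\min_{t\ge0}m_u^\omega(td)$, until
$$
f_h(u+\delta u)-f_h(u)\le\tfrac12m_u^\omega(\delta u). \tag{15}
$$
Then set $u\leftarrow u+\delta u$.

The algorithm does not use the constants $\nu,\Lambda$. As in [17], a directional minimizer suffices in step 3. We count operations for this choice, but any better step of polynomial cost is allowed.

### 3.3 Finite termination

An *operation* is a real arithmetic operation, a comparison, a square root, or a point evaluation of $D^kW$ or $D^ka$ with $k\le2$.

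**Theorem 3.4.** *Let $\|u_0\|\le B$. All iterates of Algorithm 3.3 satisfy $\|u\|\le C$. The algorithm terminates after at most $C\varepsilon^{-2}$ smoothing steps and $C\varepsilon^{-3}h^{-n(p+1)}$ cubic steps. It uses at most $C(h\varepsilon)^{-k_0}$ operations, where $k_0=k_0(n,p)$.*

*Proof.* The values of $f_h$ decrease, and (3) gives

$$
f_h(u)\ge\nu\|u\|^p-C(1+\|u\|).
$$

This bounds the iterates and the total decrease. The bound on the number of smoothing steps follows from (14).

On $X_h$ we have the inverse estimate $\|v\|_\infty+\|\nabla v\|_\infty\le Ch^{-n/2}\|v\|_H$. By (2), on the $\|\cdot\|_H$-unit ball around any iterate, the first three derivatives of $f_h$ are bounded with respect to $\|\cdot\|_H$ by

$$
L:=Ch^{-n(p+1)/2}\ge1.
$$

Every trial step satisfies $m_u^\omega(\delta u)\le0$. If $\|\delta u\|_H\ge1$, this forces $\omega\le9L$. For $\omega>9L$, Taylor's theorem therefore applies and gives

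$$
f_h(u+\delta u)-f_h(u)\le m_u^\omega(\delta u),
$$

which implies (15). Thus the accepted parameter is at most $18L$.

Put $t=\varepsilon/(12L)$. If $d$ violates (12), then

$$
m_u^\omega(td)\le-\varepsilon t+\tfrac12Lt^2+3Lt^3\le-\tfrac12\varepsilon t.
$$

If $d$ violates (13), then

$$
m_u^\omega(td)\le-\tfrac12\varepsilon t^2+3Lt^3=-\tfrac14\varepsilon t^2.
$$

In both cases $f_h$ decreases by at least $\varepsilon t^2/8=c\,\varepsilon^3L^{-2}$. This bounds the number of cubic steps.

It remains to bound the cost of one iteration. We have $\dim X_h\le Ch^{-n}$. Test (12) requires one linear solve, which also gives $d$ if the test fails. Symmetric Gaussian elimination either verifies (13) or produces a violating vector. Step 3 makes $O(1+\log L)$ trials, each requiring the solution of a scalar quadratic equation and one value of $f_h$.

Finally, the value of $S_r^hu$ at a node $z$ is the mean of $(\chi_ru)(z+y+y')$ over $(y,y')\in Q_r\times Q_h$. The function $\chi_ru$ has the computable Lipschitz bound

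$$
\|\nabla u\|_\infty+r^{-1}\|u\|_\infty\le Ch^{-n/2-1}.
$$

The composite midpoint rule thus reaches accuracy $h^2$ with polynomially many points. Each point costs polynomially many operations, since $\Omega$ is a polyhedron. □

## 4 Convergence theory

We first show that the gradient of $u$ oscillates little if no smoothing step is accepted. We then use this to pass from (12) and (13) to test functions outside $X_h$.

### 4.1 A measure of oscillation

Define

$$
V(F):=(1+|F|^2)^{(p-2)/4}F,\qquad
\Psi_F(t):=(1+|F|)^{p-2}t^2+t^p.
$$

For a differentiable function $G$, write $G_F(Z):=G(F+Z)-G(F)-DG(F)Z$. We use the standard equivalences

$$
\Phi_F(Z)\simeq\Psi_F(|Z|)\simeq(1+|F|+|Z|)^{p-2}|Z|^2\simeq|V(F+Z)-V(F)|^2. \tag{16}
$$

They follow by integrating $D^2\Phi(F)\simeq(1+|F|)^{p-2}I$ and $DV(F)\simeq(1+|F|)^{(p-2)/2}I$ along a segment.

For fixed $u\in X$ and $r>0$ put

$$
T(r):=\int_{\mathbb R^n}\Phi(\nabla u)-\Phi(A_r\nabla u)\,dx,\qquad
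b(r):=\int_{\Sigma(r)}|\nabla u|^p\,dx.
$$

Both quantities lie between $0$ and $C(1+\|u\|)^p$. For an integer $M\ge1$, the function $A_r\nabla u$ is a mean of $M^n$ translates of $A_{r/M}\nabla u$. Jensen's inequality therefore gives $T(r/M)\le T(r)$.

**Lemma 4.1.** *For $u\in X$ and $0<r\le1$,*

$$
\|V(\nabla u)^y-V(\nabla u)\|_2^2\le CT(r)\qquad\text{if }|y|\le4nr, \tag{17}
$$

$$
\|V(\nabla u)^y-V(A_r\nabla u)\|_2^2\le CT(r)\qquad\text{if }y\in Q_r, \tag{18}
$$

$$
b(2r)\le CT(r). \tag{19}
$$

*Proof.* Let $F(x)=A_r\nabla u(x)$ and $e(y)=\|V(\nabla u)^y-V(F)\|_2$. Since $\nabla u(x+y)-F(x)$ has mean zero over $y\in Q_r$, we obtain from (16)

$$
T(r)=\int_{\mathbb R^n}\operatorname*{avg}_{y\in Q_r}\Phi_{F(x)}\big(\nabla u(x+y)-F(x)\big)\,dx
\simeq\operatorname*{avg}_{y\in Q_r}e(y)^2.
$$

For $y,z\in Q_{r/2}$, translation invariance gives

$$
\|V(\nabla u)^z-V(\nabla u)\|_2\le e(y+z)+e(y).
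$$

Averaging over $y$ proves (17) for shifts in $Q_{r/2}$. Any shift of length at most $4nr$ is a sum of $17n$ such shifts, so (17) follows.

Next, (17) gives $e(y)\le e(y')+CT(r)^{1/2}$ for $y,y'\in Q_r$. Averaging over $y'$ proves (18).

For $x\in\Sigma(2r)$, a fixed fraction of the shifts $|y|\le4nr$ satisfies $x+y\notin\Omega$, by (5). For almost all these shifts,

$$
|\nabla u(x)|^p\le|V(\nabla u(x))|^2=|V(\nabla u(x))-V(\nabla u(x+y))|^2.
$$

Averaging over $y$, integrating over $x$, and using (17) proves (19). □

The next lemma says that oscillations at much finer scales contribute little to a weak norm. Let $\Pi_M$ replace a function on $Q_1$ by its means over the $M^n$ subcubes of side $1/M$.

**Lemma 4.2.** *If $w\in W^{1,p}(Q_1;\mathbb R^N)$ has mean zero, then for every matrix $F$ and every integer $M\ge1$,*

$$
\int_{Q_1}\Psi_F(|w|)\le C\int_{Q_1}\Psi_F(|\Pi_M\nabla w|)+CM^{-2}\int_{Q_1}\Psi_F(|\nabla w|). \tag{20}
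$$

*Proof.* Let $q\in\{2,p\}$, and let $g\in L^{q'}(Q_1;\mathbb R^N)$ have mean zero. By Bogovskiĭ's theorem [9, Sect. III.3], there is a matrix field $\xi\in W_0^{1,q'}(Q_1)$ with $\operatorname{div}\xi=g$ and $\|\xi\|_{W^{1,q'}}\le C\|g\|_{L^{q'}}$. Then

$$
-\int_{Q_1}w\cdot g=\int_{Q_1}\Pi_M\nabla w\cdot\xi+\int_{Q_1}\nabla w\cdot(\xi-\Pi_M\xi).
$$

Poincaré's inequality on the subcubes and duality give

$$
\|w\|_{L^q(Q_1)}\le C\|\Pi_M\nabla w\|_{L^q(Q_1)}+CM^{-1}\|\nabla w\|_{L^q(Q_1)}.
$$

Take $q$-th powers and add the cases $q=2$ and $q=p$ with weights $(1+|F|)^{p-2}$ and $1$. □

### 4.2 The smoothing inequality

Set $E(r):=T(r)+b(r)$. This function is non-decreasing on the dyadic numbers. The following theorem assumes neither minimality nor stationarity of $u$.

**Theorem 4.3.** *There are a dyadic integer $M\ge2$ and $\kappa\in(0,1)$, depending only on the data, such that for all $u\in X$ and $0<r\le1$,*

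$$
E(r/M)\le\kappa E(8r)+C\big(f(u)-f(S_ru)\big)_++Cr(1+\|u\|)^p. \tag{21}
$$

*Proof.* Subtracting $W(x,0)$ from $W$ changes $f$ by a constant, so we may assume $W(x,0)=0$. For compactly supported $v\in W^{1,p}(\mathbb R^n;\mathbb R^N)$ put

$$
J(v):=\int_{\mathbb R^n}W(x,\nabla v)\,dx.
$$

Let $\theta\in(0,1/4)$ and let $M$ be a dyadic integer. Until these are fixed in Step 4, all constants are independent of both.

**Step 1: one cube.** Fix $x\in\mathbb R^n$, and put $G=W(x,\cdot)-\nu\Phi$ and $F=A_r\nabla u(x)$. On $Q_1$ define

$$
w(y)=r^{-1}\big(u(x+ry)-A_ru(x)\big)-Fy.
$$

Both $w$ and $\nabla w$ have mean zero. Let

$$
L_\theta=\{y\in Q_1:\operatorname{dist}(y,\partial Q_1)<\theta\},\qquad
\eta(y)=\min\{1,\operatorname{dist}(y,\partial Q_1)/\theta\}.
$$

Quasiconvexity (4) gives $\int_{Q_1}G_F(\nabla(\eta w))\ge0$. By (2), we have $|G_F(Z)|\le C\Psi_F(|Z|)$. The functions $w$ and $\eta w$ agree outside $L_\theta$, and $|\nabla(\eta w)|\le|\nabla w|+|w|/\theta$. Hence

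$$
\begin{aligned}
\int_{Q_1}G(F+\nabla w)\,dy-G(F)
&\ge\int_{Q_1}G_F(\nabla w)-G_F(\nabla(\eta w))\,dy\\
&\ge-C\int_{L_\theta}\Psi_F(|\nabla w|)\,dy-C\theta^{-p}\int_{Q_1}\Psi_F(|w|)\,dy.
\end{aligned} \tag{22}
$$

**Step 2: all cubes.** We insert (20) into (22) and integrate over $x$, on which $G$, $F$, and $w$ depend. By (16) and (18),

$$
\int_{\mathbb R^n}\Psi_F(|\nabla w(y)|)\,dx\le CT(r)\qquad\text{for every }y\in Q_1.
$$

Since $|L_\theta|\le2n\theta$, the integral over $L_\theta$ in (22) contributes at most $C\theta T(r)$. The last term in (20) contributes at most $C\theta^{-p}M^{-2}T(r)$.

For the remaining term, let $y_j$ be the centres of the subcubes of $Q_1$. Since $\Pi_M\nabla w$ has mean zero,

$$
\begin{aligned}
\int_{Q_1}\Psi_F(|\Pi_M\nabla w|)\,dy
&\simeq\int_{Q_1}\Phi_F(\Pi_M\nabla w)\,dy\\
&=M^{-n}\sum_j\Phi\big(A_{r/M}\nabla u(x+ry_j)\big)-\Phi\big(A_r\nabla u(x)\big).
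\end{aligned}
$$

The integral of the last expression over $x$ is exactly $T(r)-T(r/M)$.

The integral over $x$ of the left-hand side of (22) is

$$
\operatorname*{avg}_{y\in Q_r}\int_\Omega W(x-y,\nabla u(x))\,dx-J(A_ru)-\nu T(r).
$$

By (2), its first term differs from $J(u)$ by at most $Cr(1+\|u\|)^p$. We conclude that

$$
\begin{aligned}
J(u)-J(A_ru)\ge{}&(\nu-C\theta-C\theta^{-p}M^{-2})\,T(r)\\
&-C\theta^{-p}\big(T(r)-T(r/M)\big)-Cr(1+\|u\|)^p.
\end{aligned} \tag{23}
$$

**Step 3: the boundary and the term of lower order.** The gradients of $A_ru$ and $S_ru$ agree outside $U=\Sigma(2r)+Q_r$. We have $|U|\le Cr$ and $(U+\overline Q_r)\cap\Omega\subset\Sigma(4r)$. Apply (10) to $u$ and $\chi_ru$, and then use (7) and (19):

$$
\begin{aligned}
|J(A_ru)-J(S_ru)|
&\le Cr+Cr^{-p}\int_{\Sigma(4r)}|u|^p\\
&\le Cr+C\big(b(8r)-b(r/M)\big)+CM^{-p/n}T(r).
\end{aligned} \tag{24}
$$

By (2) and (8),

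$$
\int_\Omega|a(x,u)-a(x,S_ru)|\,dx\le Cr(1+\|u\|)^p. \tag{25}
$$

**Step 4: hole filling.** When (23)–(25) are combined, the coefficient of $T(r)$ is

$$
\nu-C\theta-C\theta^{-p}M^{-2}-CM^{-p/n}.
$$

Choose first $\theta$ and then $M$ so that this is at least $\nu/2$. Monotonicity and (19) give $T(r)\le T(8r)$ and $E(r/M)\le CT(r)$. Thus there are $c_1,C_1>0$ with

$$
f(u)-f(S_ru)+Cr(1+\|u\|)^p\ge c_1E(r/M)-C_1\big(E(8r)-E(r/M)\big).
$$

This yields (21) with $\kappa=C_1/(C_1+c_1)$. □

From now on, fix $s\in(0,1/2)$ with $(8M)^{-2s}>\kappa$. This exponent depends only on the data.

**Corollary 4.4.** *Let $\|u\|\le B$, $\tau\ge0$, and $0<r_0\le1$. Suppose that*

$$
f(u)-f(S_ru)\le Br+\tau\qquad\text{for all dyadic }r\in[r_0,1].
$$

*Then $T(r)\le C(r^{2s}+\tau)$ for all these $r$.*

*Proof.* Put $\rho_j=(8M)^{-j}$. If $\rho_{j+1}\ge r_0$, then (21) with $r=\rho_j/8$ gives

$$
E(\rho_{j+1})\le\kappa E(\rho_j)+C(\rho_j^{2s}+\tau).
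$$

Since $E(1)\le C$ and $\kappa<(8M)^{-2s}$, induction yields $E(\rho_j)\le C(\rho_j^{2s}+\tau)$ whenever $\rho_j\ge r_0$. For dyadic $r\in[r_0,1]$, choose $j$ with $r\le\rho_j<8Mr$ and use monotonicity. □

### 4.3 From discrete to continuous stationarity

For $u\in X$ and $k=1,2$, let $P_k:=D^kW(x,\nabla u)$ in $\Omega$ and $P_k:=0$ elsewhere. If $\|u\|\le B$, then $\|P_k\|_{p'}\le C$. We abbreviate

$$
\vartheta(r):=(r+T(r))^{1/2}.
$$

**Lemma 4.5.** *For $\|u\|\le B$, $0<r\le1$, $y\in Q_r$, and $k=1,2$,*

$$
\|P_k\|_{L^{p'}(\Sigma(2r))}+\|P_k^y-P_k\|_{p'}\le C\vartheta(r). \tag{26}
$$

*Proof.* We have $|P_k|^{p'}\le C(1+|\nabla u|^p)$. By (19), the first term is at most $C(r+T(r))^{1/p'}$. This is at most $C\vartheta(r)$, because $p'\le2$ and $T(r)\le C$.

If exactly one of $x$ and $x+y$ belongs to $\Omega$, that point lies in $\Sigma(2r)$. These $x$ are therefore covered by the first estimate. If both points belong to $\Omega$, put $F=\nabla u(x)$ and $F'=\nabla u(x+y)$. By (2) and (16),

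$$
|P_k(x+y)-P_k(x)|\le Cr(1+|F|)^{p-1}+C(1+|F|+|F'|)^{(p-2)/2}|V(F')-V(F)|.
$$

Now apply (17) and Hölder's inequality with $\frac1{p'}=\frac{p-2}{2p}+\frac12$. □

The leading part of the second variation is

$$
\mathcal Q(w):=\int_{\mathbb R^n}P_2(\nabla w,\nabla w)\,dx.
$$

It satisfies a two-norm lower bound of the kind assumed in [17], up to a defect controlled by $\vartheta$.

**Lemma 4.6.** *For $\|u\|\le B$, $0<\rho\le1$, and $w\in W^{1,2p}(\mathbb R^n;\mathbb R^N)$,*

$$
\mathcal Q(w)\ge-C\Big(\vartheta(\rho)\|\nabla w\|_{2p}^2+\rho^{-1}\|w\|_{2p}\|\nabla w\|_{2p}+\rho^{-2}\|w\|_{2p}^2\Big). \tag{27}
$$

*Proof.* Since $\Phi$ is convex, each $W(z,\cdot)$ is quasiconvex. Taking the second variation shows that, for almost every $z$ and all compactly supported $g\in W^{1,2}$,

$$
\int_{\mathbb R^n}P_2(z)(\nabla g(x),\nabla g(x))\,dx\ge0.
$$

Choose $\eta\in C_c^\infty(Q_\rho)$ with $\int\eta^2=1$ and $\int|\nabla\eta|^2\le C\rho^{-2}$. Take $g(x)=\eta(x-z)w(x)$, integrate over $z$, and substitute $z=x-y$. With

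$$
Z(x,y)=\eta(y)\nabla w(x)+w(x)\otimes\nabla\eta(y),
$$

this gives

$$
0\le\iint P_2(x-y)(Z,Z)\,dx\,dy.
$$

By (26), the term containing $\eta^2$ is at most $\mathcal Q(w)+C\vartheta(\rho)\|\nabla w\|_{2p}^2$. Since $\|P_2\|_{p'}\le C$, Hölder's inequality bounds the other terms by the last two terms in (27). □

**Proposition 4.7.** *Let $u\in X_h$, $\|u\|\le B$, and $h\le r\le\rho\le1$. If* (12) *holds, then*

$$
\|f'(u)\|_{X^*}\le C\Big(\varepsilon+\frac hr+\vartheta(r)\Big). \tag{28}
$$

*If* (13) *holds, then for all $\varphi\in W_0^{1,2p}(\Omega;\mathbb R^N)$,*

$$
f''(u)(\varphi,\varphi)\ge-C\Big(\varepsilon+\frac hr+\frac r\rho+\vartheta(r)+\vartheta(\rho)\Big)\|\nabla\varphi\|_{2p}^2. \tag{29}
$$

*Proof.* For a test function $\varphi$, put $\psi=\chi_r\varphi$ and $v=S_r^h\varphi$.

To prove (28), let $\|\varphi\|=1$. Lemmas 2.1 and 3.2 together with (12) give $|f'(u)v|\le C(\varepsilon+h)$. By (9), it follows that

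$$
|f'(u)S_r\varphi|\le C(\varepsilon+h/r).
$$

Since $A_r$ is symmetric,

$$
\begin{aligned}
f'(u)(\varphi-S_r\varphi)={}&\int_{\Sigma(2r)}P_1\cdot\nabla(\varphi-\psi)+\int_{\mathbb R^n}(P_1-A_rP_1)\cdot\nabla\psi\\
&+\int_\Omega Da(x,u)\cdot(\varphi-S_r\varphi).
\end{aligned}
$$

By (26) and (8), the first two terms are bounded by $C\vartheta(r)$, and the third by $Cr$. This proves (28).

To prove (29), let $\|\nabla\varphi\|_{2p}=1$. From (26) and (8) we obtain

$$
|\mathcal Q(\varphi)-\mathcal Q(\psi)|+|\mathcal Q(\psi)-\mathcal Q(\psi^y)|\le C\vartheta(r),\qquad y\in Q_r.
$$

Since $\mathcal Q$ is quadratic and $S_r\varphi$ is the mean of the translates $\psi^y$,

$$
\operatorname*{avg}_{y\in Q_r}\mathcal Q(\psi^y)=\mathcal Q(S_r\varphi)+\operatorname*{avg}_{y\in Q_r}\mathcal Q(\psi^y-A_r\psi).
$$

The functions $w=\psi^y-A_r\psi$ satisfy $\|\nabla w\|_{2p}\le C$ and $\|w\|_{2p}\le Cr$. Lemma 4.6 therefore gives

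$$
\mathcal Q(\varphi)\ge\mathcal Q(S_r\varphi)-C\big(\vartheta(r)+\vartheta(\rho)+r/\rho\big).
$$

Replacing $\varphi$ by $S_r\varphi$ changes the part of $f''(u)$ containing $D^2a$ by at most $Cr$. Replacing $S_r\varphi$ by $v$ changes the whole second variation by at most $Ch/r$. Finally, Lemma 2.1 and (13) give $f''(u)(v,v)\ge-C(\varepsilon+h)$. These estimates prove (29). □

### 4.4 Global convergence and complexity

**Theorem 4.8.** *Under assumptions* (i)–(iii) *there is $\sigma>0$, depending only on the data, with the following property. For every mesh of width $h$, every $\varepsilon\in(0,1]$, and every $u_0\in X_h$ with $\|u_0\|\le B$, Algorithm 3.3 stops after at most $C(h\varepsilon)^{-k_0}$ operations. Its output $u$ satisfies $f_h(u)\le f_h(u_0)$ and*

$$
\|f'(u)\|_{X^*}\le C(\varepsilon+h^\sigma), \tag{30}
$$

$$
f''(u)(\varphi,\varphi)\ge-C(\varepsilon+h^\sigma)\|\nabla\varphi\|_{2p}^2\qquad\forall\varphi\in W_0^{1,2p}(\Omega;\mathbb R^N), \tag{31}
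$$

$$
\|\nabla u^y-\nabla u\|_p^p\le C(|y|^\sigma+\varepsilon+h^\sigma)\qquad\forall\,|y|\le1. \tag{32}
$$

*Proof.* Theorem 3.4 gives the operation count and $\|u\|\le C$, and every step decreases $f_h$.

At termination, (14) fails for every dyadic $r\in[\sqrt h,1]$. Since $f$ is Lipschitz on bounded sets, Lemma 2.1 and (11) imply

$$
f(u)-f(S_ru)\le\varepsilon^2+Ch/r\le\varepsilon^2+Cr.
$$

Corollary 4.4 now yields

$$
\vartheta(r)\le C(r^s+\varepsilon)\qquad\text{for all dyadic }r\in[\sqrt h,1]. \tag{33}
$$

In Proposition 4.7, take for $r$ and $\rho$ the smallest dyadic numbers with $r\ge h^{1/2}$ and $\rho\ge h^{1/4}$. Then $h/r\le h^{1/2}$ and $r/\rho\le2h^{1/4}$. Together with (33), this proves (30) and (31) with $\sigma=s/4$.

For (32), take the smallest dyadic $r\ge\max\{|y|,\sqrt h\}$. By (16), (17), and (33),

$$
\|\nabla u^y-\nabla u\|_p^p\le CT(r)\le C(|y|^{2s}+h^s+\varepsilon^2).\qquad\square
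$$

**Corollary 4.9.** *Let assumptions* (i)–(iii) *hold.*

*(a) There is $k_1$, depending only on the data, such that for every $\delta\in(0,1]$ one can compute, in at most $C\delta^{-k_1}$ operations, a finite element function $u$ with*

$$
\|f'(u)\|_{X^*}\le\delta,\qquad
f''(u)(\varphi,\varphi)\ge-\delta\|\nabla\varphi\|_{2p}^2\quad\forall\varphi\in W_0^{1,2p}(\Omega;\mathbb R^N).
$$

*(b) Let $u_j$ be outputs of Algorithm 3.3 with $h_j,\varepsilon_j\to0$ and starting points bounded in $X$. Then $(u_j)$ is precompact in $X$. Every accumulation point $u_*$ satisfies $f'(u_*)=0$ and $f''(u_*)(\varphi,\varphi)\ge0$ for all $\varphi\in X$.*

*Proof.* For (a), apply Theorem 4.8 with $u_0=0$, $\varepsilon=c\delta$, and a uniform refinement of a fixed mesh with $h\simeq(c\delta)^{1/\sigma}$, where $c$ is sufficiently small.

For (b), the gradients $\nabla u_j$ are bounded in $L^p$ and supported in $\overline\Omega$. Estimate (32) controls their translates for large $j$, and translation is continuous in $L^p$ for each of the finitely many other indices. The Kolmogorov–Riesz theorem gives precompactness.

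Continuity of $f'$ and (30) give $f'(u_*)=0$. For $\varphi\in C_c^\infty(\Omega;\mathbb R^N)$, the map $u\mapsto f''(u)(\varphi,\varphi)$ is continuous on $X$ by (2), so (31) passes to the limit. Density extends the resulting inequality to all $\varphi\in X$. □

**Remark 4.10.** The proof of (30)–(32) uses only that $u$ is bounded, satisfies (12) and (13), and admits no smoothing step. Any other descent method may therefore replace step 3. Estimates (30) and (32) do not use (13).

In particular, let $p=2$ and suppose that only these two estimates are required. Then $f_h'$ is Lipschitz with respect to $\|\cdot\|_H$, uniformly in $h$. Whenever (12) fails, a gradient step of suitable length decreases $f_h$ by at least $c\varepsilon^2$. With this step, and without test (13), the algorithm needs $O(\varepsilon^{-2})$ iterations independently of the mesh.
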